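\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\Amax}{A_{\max}}
\newcommand{\Abar}{\overline{A}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{The Additive Error in Power Strip Packing\\ of Malleable Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy demands with total $A$ and maximum $\Amax$ are to be served in a unit time horizon, each at a constant rate during one interval of length between $\ell$ and $r$. Karbasioun, Shaikhet, Kranakis and Lambadaris placed the optimal power peak between an explicit value $\Abar$ and $\Abar+\Amax/\ell$. We find the least coefficient that can replace $1/\ell$, and attain it in linear time, for every pair $(\ell,r)$ outside a triangle covering one twelfth of the parameter space. Inside the triangle we find it up to a constant factor, and asymptotically at the corner $(1/2,1)$, where a logarithm appears. If a unit fraction lies strictly between $\ell$ and $r$, the error vanishes altogether once $A/\Amax$ reaches an explicit threshold. The threshold is best possible when $[\ell,r]$ contains no other unit fraction. Finally, if every demand $A_i$ has its own range $[\ell_i,r_i]$ containing a unit fraction, we construct a schedule with peak at most $A+2\max_i A_i/\ell_i$, however many different ranges occur.
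\end{abstract}

\section{Introduction}

\subsection{Motivations}
The capacity that a grid operator must reserve is set by the peak of consumption. Loads with an adjustable charging rate, such as electric vehicles, let the operator push this peak towards the average. Since each load is served in one piece, a gap usually remains. At a single charging station the gap may be a large part of the capacity, so asymptotic optimality says little about it. We ask how large the gap can be, when it disappears, and whether it stays bounded when the appliances are of different types.

\subsection{Model}
We use the power strip packing model of \cite{KSKL}. There are $n$ demands with energies $A_i>0$. We write $A(S)=\sum_{i\in S}A_i$ for a set $S$ of demands, $A$ for the total energy, and $\Amax=\max_iA_i$. A \emph{policy} $\pi$ serves demand $i$ on an interval $[\tau_i,\tau_i+s_i)\subseteq[0,1)$, with $\ell\le s_i\le r$, at intensity $d_i=A_i/s_i$. Intervals are half-open, so that consecutive demands do not overlap. Put
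\[
P^\pi(t)=\sum_{i:\ \tau_i\le t<\tau_i+s_i}d_i,\qquad
\Popt=\inf_\pi\max_tP^\pi(t).
\]
Clearly $\Popt\ge A$, with equality if $r=1$. We therefore assume $0<\ell\le r<1$.

The \emph{good region} $\G$ consists of the pairs for which $[\ell,r]$ contains a unit fraction $1/m$, $m\in\mathbb N$. Let $K=\lfloor1/r\rfloor$. Set $\Abar=A$ in $\G$ and $\Abar=A/(Kr)$ outside $\G$. The main theorem of \cite{KSKL} is
\begin{equation}\label{old}
\Abar\le\Popt\le\Abar+\Amax/\ell .
\end{equation}
The \emph{excess} of a policy is its peak minus $\Abar$. The best possible coefficient of $\Amax$ in \eqref{old} is
\[
c(\ell,r)=\sup\frac{\Popt-\Abar}{\Amax},
\]
where the supremum runs over all finite nonempty sets of demands. Running times count arithmetic operations and comparisons.

\subsection{Related literature}
The closest work is \cite{KSKL}. Its linear time algorithm fills slots of equal length, and its analysis in fact gives the coefficients $\lceil1/r\rceil$ in $\G$ and $1/r$ outside $\G$. Individual duration ranges are proposed there as a further problem. They are treated in \cite{SKKL,KSLK} for random demands, where the guarantee is asymptotic optimality.

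With fixed durations the problem is known as demand strip packing. It has a $(3/2+\varepsilon)$-approximation \cite{EHRW}, and an algorithm with peak at most $(1+\varepsilon)\Popt+\max_id_i$ \cite{DJKRT}. Those results apply to arbitrary durations but lose a multiplicative factor. Our bounds are purely additive.

We use several classical ideas. Balancing loads to within the largest item, and the largest-first rule, go back to Graham \cite{Graham}. The equivalence with makespan scheduling when all durations equal $1/m$ is known \cite{BEMRV}, and Lemma~\ref{bad} is its analogue outside $\G$. The partition estimates behind our threshold are those of Hill \cite{Hill} for the lightest part and of Li et al.\ \cite{LMSZ} for the heaviest. We reprove what we need, and show when a flat schedule forces such a partition. Our count of subset sums is the usual one from the distinct subset sums problem of Erd\H{o}s \cite{Erdos}. For equal intensities, Theorem~\ref{indiv} reduces to bin packing of unit fractions, where a bounded additive error is known \cite{BLT}. Its proof for arbitrary intensities has a list scheduling phase in the spirit of \cite{GG}.

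Section~\ref{main} states the results. Sections~\ref{lower} and~\ref{algo} give the lower bounds and the algorithms, and Section~\ref{proofs} combines them. Section~\ref{numbers} compares the bounds numerically.

\section{Main results}\label{main}
We first record the tool on which the linear running times rest.

\begin{lemma}\label{balance}
Any $qm$ numbers lying in an interval of length $\delta$ can be split, in time $O(qm)$, into $m$ groups whose sums differ by at most $\delta$. In particular, $n$ demands can be split in time $O(n)$ into $m$ groups, possibly empty, whose energies differ by at most $\Amax$.
\end{lemma}

See Appendix~\ref{apxbalance} for the proof. If the sums are $y_1\le\dots\le y_m$, with total $Y$, then
\begin{equation}\label{rank}
my_k=Y+\sum_j(y_k-y_j)\le Y+(k-1)\delta .
\end{equation}

One part of $\G$ behaves differently from the rest. It is the triangle
\[
\Delta=\{(\ell,r):\ \ell\le\tfrac12,\ \ 2-3\ell<r<1\},
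\]
which has one twelfth of the area of the parameter space. In $\Delta$ we have $\ell>1/3$ and $r>1-\ell$, and we put
\[
\theta=\frac1r-1,\quad \eta=\max\{1-2\ell,\theta\},\quad L=\log_2\frac4\eta .
\]
Note that $0<\eta<1$ and $L>2$.

\begin{theorem}\label{sharp}
Let $0<\ell\le r<1$. If $(\ell,r)\notin\Delta$, then
\begin{equation}\label{formula}
c(\ell,r)=
\begin{cases}
\dfrac{1-r}{\min\{r,1-\ell\}}, & (\ell,r)\in\G,\\[3mm]
\dfrac{K-1}{Kr}, & (\ell,r)\notin\G,
\end{cases}
\end{equation}
and a policy with peak at most $\Abar+c(\ell,r)\Amax$ can be found in time $O(n)$. If $(\ell,r)\in\Delta$, then
\begin{equation}\label{deltaone}
\frac{1-r}{1-\ell}\le c(\ell,r)\le\frac{3\ell-1}{1-\ell},
\end{equation}
where the upper bound is again met in time $O(n)$, and
\begin{equation}\label{deltatwo}
\left|\frac{c(\ell,r)}{\theta}-L\right|\le\log_2L+5 .
\end{equation}
\end{theorem}

Thus $c(\ell,r)=\Theta(\theta L)$ uniformly in $\Delta$, and $c(\ell,r)\sim\theta L$ as $(\ell,r)\to(1/2,1)$ within $\Delta$. Near that corner, formula \eqref{formula} would be wrong by an unbounded factor.

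For almost every good pair, only instances with bounded $A/\Amax$ have any error. When $\ell<1/m<r$ for an integer $m$, define
\begin{gather*}
\alpha=\left\lceil\frac{1-r}{mr-1}\right\rceil,\qquad
\beta=\left\lceil\frac{(m-1)\ell}{1-m\ell}\right\rceil,\\
T_m=\max\left\{\frac\alpha r,\ \frac{(m-1)\beta}{1-\ell}\right\}.
\end{gather*}

\begin{theorem}\label{exact}
Let $0<\ell\le r<1$.
\begin{enumerate}
\item[(a)] If $\ell<1/m<r$ and $A\ge T_m\Amax$, then $\Popt=A$, and an optimal policy can be found in time $O(n\log n)$.
\item[(b)] If this $1/m$ is the only unit fraction in $[\ell,r]$, then no smaller number can replace $T_m$ in (a).
\item[(c)] If no unit fraction lies strictly between $\ell$ and $r$, then $\Popt>\Abar$ for some instances with arbitrarily large $A/\Amax$.
\end{enumerate}
\end{theorem}

The last result drops the assumption that all demands share one range. Applying \eqref{old} to each range separately would incur one error term per range.

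\begin{theorem}\label{indiv}
Suppose demand $i$ must have duration in $[\ell_i,r_i]\subseteq(0,1]$, and each of these ranges contains a unit fraction. Let $h=\max_i\lceil1/r_i\rceil A_i$, so that $h\le\max_iA_i/\ell_i$. Then
\[
A\le\Popt\le A+2h,
\]
and a policy with peak at most $A+2h$ can be found in time $O(n\log n)$. The bound is false with $h$ in place of $2h$.
\end{theorem}

A \emph{slot} is a time interval on which a whole group of demands is served. Its \emph{load} is the energy of the group, so its power is the load divided by the length.

\section{Lower bounds on $\Popt$}\label{lower}
Outside $\G$ the optimum can be described exactly.

\begin{lemma}\label{bad}
If $(\ell,r)\notin\G$, then $\Popt=\frac1r\min\max_jA(S_j)$, where the minimum is over partitions of the demands into $K$ groups $S_1,\dots,S_K$. In particular, for every integer $q\ge0$, an instance of $qK+1$ unit demands has $\Popt-\Abar=(K-1)/(Kr)$.
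\end{lemma}
\begin{proof}
Here $\ell>1/(K+1)$, so every service interval contains a point $j/(K+1)$ with $1\le j\le K$. Put the demand into $S_j$ for one such $j$. The power at $j/(K+1)$ is then at least $A(S_j)/r$. Conversely, any $K$ groups can be served in $K$ disjoint slots of length $r$. For $qK+1$ unit demands this gives $\Popt=(q+1)/r$, while $\Abar=(q+1/K)/r$.
\end{proof}

\begin{lemma}\label{small}
If $(\ell,r)\in\G$, then $c(\ell,r)\ge(1-r)/\min\{r,1-\ell\}$.
\end{lemma}
\begin{proof}
A single demand gives $c(\ell,r)\ge1/r-1$. Suppose $r>1-\ell$. Since $\ell\le1/2$ in $\G$, there are two demands with $\Amax=1$ and $A=r/(1-\ell)\in(1,2)$. If they overlap, the peak is at least $A/r=1/(1-\ell)$. If they do not, the larger has duration at most $1-\ell$, and the peak is again at least $1/(1-\ell)$. Subtracting $A$ gives the claim.
\end{proof}

In $\Delta$, demands with well separated subset sums force a larger error.

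\begin{lemma}\label{loglower}
If $(\ell,r)\in\Delta$, then $c(\ell,r)\ge\theta(L-\log_2L-5)$.
\end{lemma}
\begin{proof}
Let $k=\lfloor L-\log_2L-4\rfloor$. We may assume $k\ge1$, since otherwise the claimed bound is negative. Take the $k+1$ energies
\[
1,\quad 1-2^{-1},\quad 1-2^{-2},\quad\dots,\quad 1-2^{-k}.
\]
Then $k\le A\le k+1\le L$. The fractional part of a subset sum determines which of the last $k$ demands occur in it, and the sum then determines whether the first does. So the subset sums are distinct multiples of $2^{-k}$, and
\begin{equation}\label{gap}
2^{-k}\ge16L\,2^{-L}=4\eta L\ge3\eta A .
\end{equation}

Fix a policy. As $\ell>1/3$, each demand starts before $\ell$ or ends after $1-\ell$. Let $U$, $V$ and $W$ be the sets of demands with only the first property, only the second, and both. All of $U\cup W$ is active just before time $\ell$, and all of $V\cup W$ is active at time $1-\ell$. Durations in $U\cup V$ are at most $1-\ell$. Hence the peak is at least
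\begin{equation}\label{uvw}
\frac{\max\{A(U),A(V)\}}{1-\ell}+\frac{A(W)}r .
\end{equation}
Put $w=A(U\cup V)$. By \eqref{gap} we have $|A(U)-A(V)|\ge3\eta w$, which also holds if $w=0$. Since $2(1-\ell)\le1+\eta$ and $\eta<1$, the first term of \eqref{uvw} is at least
\[
\frac{1+3\eta}{1+\eta}\,w\ge(1+\eta)w\ge\frac wr .
\]
Thus $\Popt\ge A/r=A+\theta A\ge A+\theta k$.
\end{proof}

We next describe the instances that have a flat schedule.

\begin{lemma}\label{flat}
Suppose $\Popt=A$.
\begin{enumerate}
\item[(a)] If $1/m$ is the only unit fraction in $[\ell,r]$, then the demands can be split into $m$ groups with energies in $[\ell A,rA]$.
\item[(b)] If no unit fraction lies strictly between $\ell$ and $r$, then $A_1,\dots,A_n$ are linearly dependent over $\mathbb Q$.
\end{enumerate}
\end{lemma}

This is proved in Appendix~\ref{apxflat}, by reading a flat schedule as a network flow.

\begin{corollary}\label{threshold}
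If $\ell<1/m<r$ and $[\ell,r]$ contains no other unit fraction, then there are instances with $\Popt>A$ and $A/\Amax$ arbitrarily close to $T_m$.
\end{corollary}
\begin{proof}
We give instances with $A=1$ for each of the two terms in $T_m$. The definitions of $\alpha$ and $\beta$ give $(\alpha-1)(mr-1)<1-r$ and $(\beta-1)(1-m\ell)<(m-1)\ell$, that is,
\[
\bigl((\alpha-1)m+1\bigr)\frac r\alpha<1,\qquad
(\beta m-1)\frac{1-\ell}{(m-1)\beta}<1 .
\]
Take $(\alpha-1)m+1$ equal demands with energy slightly above $r/\alpha$, and add smaller ones to reach total $1$. In any split into $m$ groups, some group has at least $\alpha$ of the equal demands, and so has energy above $r$.

Next take $\beta m-1$ equal demands with energy slightly above $(1-\ell)/((m-1)\beta)$, and complete them in the same way. Some group has at most $\beta-1$ of them. The other groups have at least $(m-1)\beta$ of them, so this group has energy below $\ell$.

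In both cases Lemma~\ref{flat}(a) shows that $\Popt>A$.
\end{proof}

\section{Algorithms}\label{algo}

\subsection{Ideal Cases}
A flat schedule is obtained by letting the slot lengths follow the loads.

\begin{lemma}\label{ideal}
If $\ell<1/m<r$ and $A\ge T_m\Amax$, then a policy with $P^\pi\equiv A$ can be found in time $O(n\log n)$.
\end{lemma}
\begin{proof}
Scale so that $A=1$. Take the demands in nonincreasing order and add each to a currently lightest one of $m$ groups. If a group ends with energy $y$ and at least $k+1$ members, its last member has energy at most $y/(k+1)$. Every group therefore has energy at least $ky/(k+1)$.

Suppose a group has energy above $r$. As $\Amax\le r/\alpha$, it has at least $\alpha+1$ members, and so
\[
1>r+(m-1)\frac{\alpha r}{\alpha+1}.
\]
This says $\alpha(mr-1)<1-r$, contrary to the definition of $\alpha$.

Suppose a group has energy below $\ell$. Then another has energy above $(1-\ell)/(m-1)\ge\beta\Amax$, and hence at least $\beta+1$ members. So
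\[
\ell>\frac{\beta}{\beta+1}\cdot\frac{1-\ell}{m-1}.
\]
This says $\beta(1-m\ell)<(m-1)\ell$, contrary to the definition of $\beta$.

All group energies thus lie in $[\ell,r]$, and in particular $m\le n$. Serve the groups in consecutive slots whose lengths equal their energies. Sorting and a heap give the running time.
\end{proof}

\subsection{Near Ideal Cases with Short Durations}
We use $m=\lceil1/r\rceil$ equal slots. These alone give excess $m-1$ on a single unit demand, so we allow one demand to reach into a second slot.

\begin{lemma}\label{short}
If $(\ell,r)\in\G$ and $r\le1/2$, then a policy with excess at most $(1/r-1)\Amax$ can be found in time $O(n)$.
\end{lemma}
\begin{proof}
Scale so that $\Amax=1$. Put $\rho=1/r$, $m=\lceil\rho\rceil$ and $P=A+\rho-1$. Divide $[0,1)$ into slots $1,\dots,m$ of length $1/m\in[\ell,r]$. If $\rho=m$, then Lemma~\ref{balance} and \eqref{rank} give peak at most $A+m-1=P$. So assume $m-1<\rho<m$, which forces $m\ge3$.

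Let $b=(\rho-1)/(m-1)$, so that $1/2<b<1$. Call a demand \emph{large} if its energy exceeds $b$, and \emph{small} otherwise. Write the number of large demands as $qm+s$ with $q\ge0$ and $1\le s\le m$. The $qm$ largest form the \emph{base}, and the next largest is the \emph{pivot}. Let the pivot have energy $p=1-\delta$. Then $0\le\delta<1/2<b<p$.

The base energies lie in $[p,1]$. Use Lemma~\ref{balance} to distribute them over the slots, with loads $y_1\le\dots\le y_m\le y_1+\delta$ and total $Y$. Let $R=A-Y-p$ be the energy outside the base and the pivot. Then
\begin{equation}\label{target}
P=Y+R+p+\rho-1=Y+R+\rho-\delta .
\end{equation}

\emph{Case 1: $R\ge(m-1)p-(\rho-1)$.} Here $P\ge Y+mp$. Put the pivot in slot $1$, and one of the other $s-1$ large demands in each of the slots $2,\dots,s$. Slot $1$ has power $m(y_1+p)\le Y+mp\le P$. A slot $k>s$ has load $y_k\le y_1+\delta\le y_1+p$, so its power is also at most $P$.

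Let a slot $k$ with $2\le k\le s$ receive energy $p'\le p$. Every large demand exceeds $\delta$, so $R\ge p'+(s-2)\delta$. By \eqref{rank},
\begin{align*}
m(y_k+p')&\le Y+(s-1)\delta+mp'\\
&\le Y+R+\delta+(m-1)p\\
&=A+1+(m-3)p\le A+m-2\le P .
\end{align*}
All loads are now at most $P/m$.

Visit the slots $1,\dots,m-1$ in turn, and add small demands to the current slot as long as its load is at most $P/m-b$. No load exceeds $P/m$ in this process. If demands remain at the end, put them all in slot $m$. Its load is then less than
\[
A-(m-1)(P/m-b)=P/m .
\]

\emph{Case 2: $R<(m-1)p-(\rho-1)$.} Since $\rho-1>m-2$, we have $R<1-(m-1)\delta$. Serve the pivot on $[0,r)$, which lies within the first two slots because $r<1/(m-1)\le2/m$. Put all remaining demands in slot $3$. By \eqref{rank} and $\rho\ge2$, the power in the first two slots is at most
\[
my_2+\rho p\le Y+\delta+\rho(1-\delta)\le Y+\rho-\delta .
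\]
The power in slot $3$ is
\begin{align*}
m(y_3+R)&\le Y+2\delta+R+(m-1)R\\
&\le Y+R+2\delta+(m-1)-(m-1)^2\delta\\
&\le Y+R+\rho-2\delta .
\end{align*}
In any other slot it is at most $Y+(m-1)\delta\le Y+\rho-\delta$, because $m\delta<m/2<\rho$. By \eqref{target}, all three bounds are at most $P$.

No sorting is needed. The base and the pivot are found by linear time selection \cite{BFPRT}. Of the order of the $y_k$, Case 1 uses only the lightest group and the set of the $s$ lightest, and Case 2 only the three lightest. If $q=0$, we store only nonempty slots. Each empty slot visited in Case 1 receives a demand, as $P/m\ge p>b$. The time is therefore $O(n)$ for every $m$.
\end{proof}

\subsection{Near Ideal Cases with Long Durations}
Let $(\ell,r)\in\G$ with $r>1/2$, and put $g=\min\{r,1-\ell\}\in[1/2,1)$. We use two arrangements. To \emph{stack} a set of demands is to serve all of them on $[0,r)$. To \emph{pair} two groups with energies $u\ge v$ is to serve them in adjacent slots of lengths $x=\min\{g,u/(u+v)\}$ and $1-x$. Both lengths lie in $[1-g,g]\subseteq[\ell,r]$. Since $1-x\ge v/(u+v)$, the peak of the pair is
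\begin{equation}\label{pair}
\max\{u+v,\ u/g\}.
\end{equation}

\begin{lemma}\label{long}
Let $(\ell,r)\in\G$, $r>1/2$ and $\Amax=1$. In time $O(n)$ one can find a policy with excess at most $1/r-1$ if $r\le1-\ell$, and at most $\max\{1-r,3\ell-1\}/(1-\ell)$ otherwise.
\end{lemma}
\begin{proof}
Lemma~\ref{balance} gives two groups with $u\le(A+1)/2$. Pairing them gives excess at most
\[
e(A)=\max\left\{0,\ \frac{A+1}{2g}-A\right\},
\]
which is nonincreasing in $A$. If $g=r$, this is at most $e(1)=1/r-1$.

Let $g=1-\ell<r$. Then $e(3)=\max\{0,(3\ell-1)/g\}$ and $1<r/g<2$. There are four ranges of $A$.
\begin{itemize}
\item If $A\ge3$, the policy above has excess at most $e(3)$.
\item If $2\le A<3$, pair a largest demand with the rest. Then $u=A-1$, and $u/g-A\le2/g-3\le e(3)$.
\item If $r/g\le A<2$, do the same. Now $u=1$, and $u/g-A\le(1-r)/g$.
\item If $A<r/g$, stack everything. The excess is $A(1-r)/r\le(1-r)/g$.\qedhere
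\end{itemize}
\end{proof}

Using both arrangements at once matches Lemma~\ref{loglower}.

\begin{lemma}\label{logupper}
If $(\ell,r)\in\Delta$, then $c(\ell,r)\le\theta(L+\log_2L+1)$.
\end{lemma}
\begin{proof}
Let $\Amax=1$. Choose disjoint sets $U,V$, possibly empty, with $|A(U)-A(V)|\le\eta$ and $U\cup V$ maximal. Let $W$ be the set of the other demands, and $k=|W|$.

Distinct subsets of $W$ have energies more than $\eta$ apart. Otherwise we could delete the common part of two such subsets, add the heavier remainder to the lighter of $U,V$, and add the other remainder to the other set. This would contradict maximality. All these energies lie in $[0,k]$, so for $k\ge1$ we get $2^{k-1}\eta\le(2^k-1)\eta<k$, that is, $2^k/k<2^{L-1}$. The function $2^x/x$ increases for $x\ge2$ and is at least $2^{L-1}$ at $x=L+\log_2L$. Hence $k<L+\log_2L$.

Stack $W$, which gives peak at most $A(W)+k\theta$. It remains to serve $U\cup V$ with peak at most $w+\theta$, where $w=A(U\cup V)$. If $w\le1$, stacking does this. If $w>1$, pair $U$ with $V$. By \eqref{pair} the peak is at most $\max\{w,(w+\eta)/(2-2\ell)\}$. The second term is at most $w$ if $\eta=1-2\ell$, and at most $w+\theta$ if $\eta=\theta$. Superposing the two schedules gives peak at most $A+(k+1)\theta$.
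\end{proof}

\subsection{Non-Ideal Cases}\label{nonideal}
If $(\ell,r)\notin\G$, split the demands into $K$ groups by Lemma~\ref{balance}, and serve them in disjoint slots of length $r$. This takes time $O(n)$. By \eqref{rank}, the peak is at most
\[
\frac{A+(K-1)\Amax}{Kr}=\Abar+\frac{K-1}{Kr}\Amax .
\]

\subsection{Individual Duration Ranges}
Slots of different lengths do not line up, so each length may add to the unevenness of the power profile. However, once $M$ lengths have been used, the remaining demands have duration at most $1/M$. They are then short enough to level what has accumulated.

\begin{lemma}\label{twophase}
Under the assumptions of Theorem~\ref{indiv}, a policy with peak at most $A+2h$ can be found in time $O(n\log n)$.
\end{lemma}
\begin{proof}
Call $m_i=\lceil1/r_i\rceil$ the \emph{class} of demand $i$, and give it duration $1/m_i\in[\ell_i,r_i]$. Its intensity is at most $h$. Process the demands by increasing class, and within a class by nonincreasing intensity. Let $f(t)$ be the power of the demands placed so far.

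\emph{Phase 1.} While $f(0)\le A+h$, place the next demand. The demands of class $m$ go cyclically into the slots $[0,1/m),\dots,[1-1/m,1)$, beginning with the first.

Let $e_1\ge e_2\ge\cdots$ be the intensities placed so far in class $m$, followed by zeros. Slot $j$ receives power $e_j+e_{j+m}+\cdots$. This is nonincreasing in $j$, and the first and last slots differ by
\[
e_1-\sum_{k\ge1}(e_{km}-e_{km+1})\le h .
\]
So $f$ is nonincreasing throughout this phase, and $f\le f(0)\le A+2h$.

Suppose demands remain when the phase ends. Then $f(0)>A+h$. Let $M$ be the class of the last demand placed. At most $M$ classes have been used, so from now on
\begin{equation}\label{floor}
f(t)>A+h-Mh\qquad(0\le t<1).
\end{equation}
Every remaining duration is at most $1/M$.

\emph{Phase 2.} Start each remaining demand at the first time $t$ with $f(t)\le A+h$. Such a time exists in $[0,1-1/M]$, since otherwise \eqref{floor} would give
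\[
\int_0^1f>\Bigl(1-\frac1M\Bigr)(A+h)+\frac{A+h-Mh}{M}=A .
\]
The demand therefore ends by time $1$.

Since $f$ only grows, the start times in this phase are nondecreasing. When a demand is started at $t$, all earlier demands of Phase 2 have thus started by $t$. As the profile of Phase 1 is nonincreasing, $f$ is nonincreasing on $[t,1)$. Hence $f\le A+h$ there before the placement, and $f\le A+2h$ after it.

After the initial sorting, Phase 2 is one sweep from left to right, with the $O(n)$ downward jumps of $f$ kept in a heap.
\end{proof}

\section{Proofs of the theorems}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Outside $\G$, combine Lemma~\ref{bad} with Section~\ref{nonideal}. In $\G$, Lemma~\ref{small} gives the lower bounds in \eqref{formula} and \eqref{deltaone}. If $r\le1-\ell$, then $(\ell,r)\notin\Delta$, and Lemma~\ref{short} or Lemma~\ref{long} gives the matching upper bound. If $r>1-\ell$, then $r>1/2$ and Lemma~\ref{long} applies. The maximum there equals $1-r$ outside $\Delta$ and $3\ell-1$ inside $\Delta$. Finally, \eqref{deltatwo} follows from Lemmas~\ref{loglower} and~\ref{logupper}.
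\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Part (a) is Lemma~\ref{ideal}, and part (b) follows from Corollary~\ref{threshold}. Outside $\G$, part (c) follows from Lemma~\ref{bad}. In $\G$, take arbitrarily many energies in $[1/2,1]$ that are linearly independent over $\mathbb Q$, and apply Lemma~\ref{flat}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{indiv}]
The lower bound follows by integrating the power, and the upper bound is Lemma~\ref{twophase}. For the last claim we use the example behind a conjecture of Erd\H{o}s, Graham and Spencer on unit fractions (see \cite{Guo}). Let $A_i=\ell_i=r_i$ run through
\[
\tfrac12,\ \tfrac13,\ \tfrac13,\ \tfrac15,\ \tfrac15,\ \tfrac15,\ \tfrac15 .
\]
All intensities equal $h=1$, and $A=59/30$. If the peak were at most $2$, the service intervals could be split into two families of disjoint intervals. The family containing the length $1/2$ would have total length $29/30$ or $1$. But neither $14$ nor $15$ is a sum of tens and sixes. So $\Popt\ge3>A+h$.
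\end{proof}

\section{Numerical comparison}\label{numbers}
The table evaluates our formulas at the two parameter pairs simulated in \cite{KSKL}.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\ell$ & $r$ & $1/\ell$ & $c(\ell,r)$ & $T_2$\\
\hline
0.3571 & 0.43103 & 2.80 & 1.160 & --\\
0.35714 & 0.75758 & 2.80 & 0.377 & 3.111\\
\hline
\end{tabular}
\end{center}
The first pair lies outside $\G$, and its coefficient is attained by arbitrarily large instances. For the second pair, Theorem~\ref{exact} gives a perfectly flat schedule whenever $A\ge3.12\,\Amax$.

\section{Conclusion}
We found the optimal coefficient in \eqref{old} outside the triangle $\Delta$, and its order inside $\Delta$. We also identified the pairs for which the error vanishes on all instances with large $A/\Amax$, and obtained an additive bound for individual ranges that contain unit fractions. Three values are left undetermined: the exact coefficient inside $\Delta$, the exact threshold when $[\ell,r]$ contains several unit fractions, and the best constant in Theorem~\ref{indiv}.

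\appendices

\section{Proof of Lemma~\ref{balance}}\label{apxbalance}
\begin{proof}
Add the numbers in $q$ rounds, one to each group per round, keeping the group sums within $\delta$ of each other. Consider one round. After subtracting the respective minima, the $m$ current sums become $x_1,\dots,x_m\in[0,\delta]$, and the $m$ new numbers become $x'_1,\dots,x'_m\in[0,\delta]$.

Call the $m$ smallest of these $2m$ values \emph{low}, breaking ties arbitrarily, and call the others \emph{high}. Let $z$ be the largest low value. There are as many low $x_j$ as high $x'_j$, and as many high $x_j$ as low $x'_j$. So the two lists can be matched with one low and one high value in each pair. Every pair has its sum in $[z,z+\delta]$, as required. A round takes time $O(m)$ by linear time selection \cite{BFPRT}.

For the second statement, put each demand in its own group if $n\le m$, without storing the empty groups. Otherwise add fewer than $m$ zeros, and apply the first statement with $\delta=\Amax$.
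\end{proof}

\section{Proof of Lemma~\ref{flat}}\label{apxflat}
\begin{proof}
The policies form a compact subset of $\mathbb R^{2n}$. Take a convergent sequence of policies whose peaks tend to $A$, with limit $\pi$. Their power profiles converge to $P^\pi$ except possibly at endpoints of the intervals of $\pi$. As $P^\pi$ is a right-continuous step function, $P^\pi\le A$ everywhere. Its integral is $A$, so $P^\pi\equiv A$ on $[0,1)$.

Regard demand $i$ as an arc from $\tau_i$ to $\tau_i+s_i$ carrying flow $d_i$. Since $P^\pi$ has no jumps, flow is conserved at every node in $(0,1)$. We obtain a flow of value $A$ from $0$ to $1$ in an acyclic network. It decomposes into paths from $0$ to $1$ with total weight $A$, and every arc lies on one of them. On any path from $0$ to $1$ with $k$ arcs the mean duration is $1/k$, so $1/k\in[\ell,r]$.

(a) Every path from $0$ to $1$ has exactly $m$ arcs. Suppose an arc has position $j$ on one such path and $j'$ on another. Following the first path through this arc, and then the second, gives a path with $j+m-j'$ arcs. Hence $j=j'$. Let $S_j$ be the set of arcs with position $j$. Each path meets $S_j$ exactly once, so $\sum_{i\in S_j}d_i=A$. Therefore $A(S_j)=\sum_{i\in S_j}s_id_i\in[\ell A,rA]$.

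(b) The mean duration $1/k$ on a path must equal $\ell$ or $r$, so all arcs of the path have duration $1/k$. Thus each $d_i$ is a positive integer multiple of $A_i$. As $r<1$, there is a node in $(0,1)$. Conservation of flow at that node is a nontrivial integer relation among the $A_i$.
\end{proof}

\end{document}
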